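# The Price of Gradual Emergence: Sharp Limits for Bayesian Copy Heads over Unit-Norm Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavie et al. predict that a Bayesian attention layer with orthonormal positional encodings learns to copy the previous token from about $L\log^2L$ sequences of length $L$ under softmax, through a first-order transition, and from about $L^{3/2}$ under linear attention. We determine how far the choice of encoding can improve on this as $L\to\infty$. We keep their task, prior and noise scaling, fix the vocabulary and the number of heads, and allow any frozen unit-norm absolute encoding.

For softmax, the optimal sample size is an explicit $P_c=\Theta(\log^3L)$, with a sharp leading constant. We also classify the monotone learning curves on this scale. A nondecreasing skill curve $q(P/P_c)$ is produced by some encoding exactly when $tq(t)\ge1$ wherever $q(t)>0$. Softmax therefore forces a jump on this scale, but delaying the onset by a factor $1/\delta$ can shrink the jump to $\delta$. Both results hold for the population likelihood and, at fixed prior variance, for the finite-sample likelihood.

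For linear attention, no encoding improves the order $L^{3/2}$, and at fixed prior variance order $L^2$ is necessary. The proofs treat the full posterior, with no ansatz for the attention matrix.

## 1 Introduction

Induction heads support in-context learning, and they tend to appear suddenly during training [2]. Their first component is a copy head, which moves each token forward by one position. How much data this component needs, and whether its arrival has to be sudden, are basic test cases for a theory of emergence.

Lavie et al. [1] study both questions in a Bayesian model of one attention layer. From a two-parameter reduction of the posterior, they predict a first-order transition at $P\asymp L\log^2L$ training sequences for softmax, and a gradual onset of copying at $P\asymp L^{3/2}$ for linear attention. They attribute the order of the transition to the activation function. Their positional encodings are orthonormal, so the network must learn a separate association at every position.

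Here we optimize over the encoding. This separates the properties of the activation from those of the encoding, and it reveals an exact trade-off between learning early and learning gradually.

**Contributions.** For one layer, with fixed vocabulary and number of heads, and frozen unit-norm encodings, we prove the following.

- **A sharp threshold.** No encoding gives softmax attention any copying skill below $(1-\varepsilon)P_c$, where $P_c=\kappa\,\frac{\bar\sigma^2}{g_W}\frac{V}{V-1}\log^3L$ and $\kappa\approx4.06$. A window sliding over a noise sequence gives full skill above $(1+\varepsilon)P_c$ (Theorem 1).
- **All monotone learning curves.** On the scale $P_c$, the only constraint is that the height of the first jump, times the sample size at which it occurs, is at least $P_c$. On any larger subpolynomial scale there is no constraint, and softmax can have a continuous transition (Theorem 2).
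- **No improvement for linear attention.** Every encoding needs $P=\Omega(L^{3/2}+L^2/\chi)$, where $1/\chi$ scales the prior variance. For the population likelihood, orthonormal encodings attain this order (Theorem 3).

### 1.1 Related Work

**Selecting positions with small weights.** Nearly orthogonal encodings in logarithmic dimension are a standard tool for sparse selection [3, 4, 5]. Kong et al. [6] use multi-scale sinusoids to implement delays with polylogarithmic weights. A polylogarithmic upper bound is therefore to be expected. Súkeník et al. [7] compare the norm costs of sink and diagonal patterns for copying, including with low-dimensional encodings. In the other direction, the dispersion of softmax [8] forces scores of order $\log L$, hence squared norm $\Omega(\log^2L)$. We know of no earlier $\log^3L$ lower bound valid for all unit-norm encodings, nor of its sharp constant.

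**Transitions in attention models.** Besides [1], Cui et al. [9] find a transition between positional and semantic attention. Duranthon et al. [10] separate softmax from linear attention in a task where the linear model is misspecified. Here both activations can represent the target, and the gap is in sample size. The idea that many abrupt events can add up to a smooth curve appears in Michaud et al. [11]. Our gradual construction uses it, and Theorem 2 determines its cost.

**Codes and Gaussian priors.** The function $\psi$ below is a reparametrized cutoff rate of the Gaussian channel [12]. The same spherical integral arises for random associative memories [13]. Lemma 1 is a converse of cutoff-rate type, extended to arbitrary bilinear scores. Reductions from paired embeddings to spherical codes also appear in contrastive learning [14]. We pass from norms to posterior probabilities with the standard isoperimetric and small-ball tools for Gaussian priors [15].

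## 2 A Copy Head with Arbitrary Positional Encodings

Positions lie in $\mathbb Z_L$. The tokens $x_a\in\mathbb R^V$ are independent uniform one-hot vectors, and the target at position $a$ is $x_{a-1}$. Put
$$u=\mathbf 1/V,\qquad \xi_a=x_a-u,\qquad R_0=\|\xi_a\|^2=1-1/V.$$

An *encoding* is any family of unit vectors $p_a\in\mathbb R^d$, where $d$ may depend on $L$. With $h_a=(x_a,p_a)$, a layer of $H$ heads computes
$$s^k_{ab}=h_a^\top W_kh_b,\qquad f_a=\sum_{k=1}^H\sum_bA^k_{ab}\,O_kh_b .$$
Here $A^k$ is the row-wise softmax of $s^k$, or $A^k=s^k/L$ for linear attention. We write $W_k^{pp}$ for the position–position block of $W_k$.

Under the prior $\Pi$ on $\theta=(W_k,O_k)_k$, all entries are independent centered Gaussians, of variance $g_W/\chi$ in $W_k$ and $g_O/\chi$ in $O_k$. With $H=1$ and orthonormal $p_a$, this is the infinite-width model of [1] written in feature coordinates. A general encoding replaces their positional kernel $\delta_{ab}$ by any Gram matrix with the same diagonal.

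The normalized loss is
$$\ell(\theta,x)=\frac1{LR_0}\sum_a\|f_a-x_{a-1}\|^2 .$$
The constant predictor $u$ has loss $1$. Let $R(\theta)=\mathbb E_x\ell$, and let $\widehat R(\theta)$ be the average of $\ell$ over $P$ independent sequences. The noise scaling of [1] gives
$$\lambda=\frac{\chi R_0}{2\bar\sigma^2},\qquad n=\lambda P.$$
The *empirical posterior* is proportional to $e^{-n\widehat R}\,d\Pi$. The *population posterior*, used in [1], is proportional to $e^{-nR}\,d\Pi$.

The *skill* is $Y_L(P)=1-\ell(\theta,x)$, where $\theta$ is a posterior sample and $x$ is a fresh sequence. Sample sizes are rounded up to integers.

**Scaling.** We fix $V\ge2$, $H$, $g_W$, $g_O$ and $\bar\sigma$, and let $L\to\infty$. Constants may depend on these fixed quantities. For the population posterior, $\chi\ge1$ may depend on $L$ arbitrarily. For the empirical softmax posterior, $\chi\ge1$ is fixed. Logarithms are natural.

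## 3 Limits of Copy Head Emergence

Define
$$\psi(s)=\min_{|\rho|<1}\Big\{s(1-\rho)-\tfrac12\log(1-\rho^2)\Big\},\qquad \kappa=\min_{s>0}\frac{s^2}{\psi(s)^3}.$$
The first minimum occurs when $s=\rho/(1-\rho^2)$, and then
$$\psi(s)=\frac{\rho}{1+\rho}-\tfrac12\log(1-\rho^2).\tag{1}$$
The second occurs at the positive root of $\rho/(1+\rho)=-\log(1-\rho^2)$. It gives $s_*\approx0.776$, $\psi_*=\psi(s_*)\approx0.529$ and $\kappa\approx4.06$. Set
$$P_c=\frac{\kappa\bar\sigma^2}{g_WR_0}\log^3L,\qquad n_c=\lambda P_c=\frac{\chi\kappa}{2g_W}\log^3L .$$

### 3.1 The Norm of a Sharp Attention Pattern

The first lemma limits how well a matrix of given norm can separate matched pairs from mismatched ones. It does not depend on the dimension.

**Lemma 1.** *Suppose that $v_1,\dots,v_M\in\mathbb R^d$ lie in a ball of radius $\gamma$, and that $w_1,\dots,w_M\in\mathbb R^d$ do too. For every matrix $W$,*
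$$\frac1{M^2}\sum_{i,j}e^{-\frac12(v_i-v_j)^\top W(w_i-w_j)}\ \ge\ \exp\Big[-\big(\gamma^4\|W\|_F^2/\kappa\big)^{1/3}\Big].$$

To attain this bound in the copy task, one matrix must map each codeword close to the next. Sliding windows achieve this with the coordinate shift $T(y_1,\dots,y_r)=(y_2,\dots,y_r,0)$.

**Lemma 2.** *There are $r=(1/\psi_*+o(1))\log L$ and real numbers $(\zeta_a)_{a\in\mathbb Z_L}$ with the following property. Let $z_a$ be the unit vector in the direction of $(\zeta_{a+1},\dots,\zeta_{a+r})$, and let $\mu_*=s_*r$. Uniformly over all but $o(L)$ positions $a$, and over all $\mu\ge\mu_*$,*
$$\sum_{b\ne a-1}e^{\mu z_a^\top T(z_b-z_{a-1})}=o(1).$$
*Moreover, $\|\mu_*T\|_F^2=(\kappa+o(1))\log^3L$.*

Both lemmas are proved in Appendix A.

### 3.2 Reduction to One Order Parameter

Consider softmax attention at sample sizes of order $\Lambda P_c$, where $1\le\Lambda=L^{o(1)}$. Put
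$$N=\Lambda n_c,\qquad B=\Lambda^{1/2}\log^2L,\qquad\eta=B^{-2}.$$
Our order parameter is the fraction of positions that pay appreciable attention to their predecessor:
$$S(\theta)=\{a:\max_k\mathbb E_xA^k_{a,a-1}\ge\eta\},\qquad m(\theta)=|S(\theta)|/L .$$
Let $\Theta_0$ be the set of $\theta$ with $\|O_kh_b\|\le B$ for all $k,b,x$.

**Lemma 3.** *Uniformly over encodings, $\Pi(\Theta_0^c)\le e^{-cN\log L}$ for large $L$, and*
$$\sup_{\theta\in\Theta_0}\mathbb E_x\big(1-m(\theta)-\ell(\theta,x)\big)_+\to0 .$$

**Lemma 4.** *Fix $\varepsilon>0$. Let $I\subseteq\mathbb Z_L$ be an interval on which the $p_a$ lie in a ball of radius $\gamma\in(0,1]$. Uniformly over $I$, $\gamma$ and the encoding,*
$$\Pi\big(|S\cap I|\ge\varepsilon L\big)\le\exp\big[-(1-o(1))\,n_c/\gamma^4\big].$$
*In particular, if $p_a$ is constant on $I$, this probability is zero for large $L$.*

The proofs, in Appendix B, allow token-dependent attention and arbitrary use of positions in the readout. Lemma 3 bounds the skill by $m$. Lemma 4 shows that the minimal prior cost of copying at one percent of the positions is, to leading order, that of copying everywhere. This fixed entry cost is the source of the jump.

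### 3.3 Sample Complexities and Learning Curves

**Theorem 1 (sharp threshold).** *Consider softmax attention with either posterior, under the scaling of Section 2.*

*(a) For every sequence of encodings, if $\limsup P/P_c<1$, then $\Pr(Y_L(P)\ge\delta)\to0$ for every $\delta>0$. For fixed $t\in(0,1)$, $Y_L(tP_c)\to0$ in probability.*

*(b) For the encodings $p_a=z_a$ of Lemma 2 and every $t>1$, $Y_L(tP_c)\to1$ in probability.*

For the population posterior, the proof also gives $R(\theta)\to1$ for $t<1$, and $R(\theta)\to0$ in (b), in probability.

Say that a sequence of encodings *realizes $q$ at scale $\Lambda$* if $Y_L(t\Lambda P_c)\to q(t)$ in probability at every continuity point $t$ of $q$.

**Theorem 2 (monotone learning curves).** *In the setting of Theorem 1, let $q:(0,\infty)\to[0,1]$ be nondecreasing and right-continuous.*

*(a) Some sequence of encodings realizes $q$ at scale $\Lambda=1$ if and only if*
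$$t\,q(t)\ge1\quad\text{whenever }q(t)>0.\tag{2}$$

*(b) If $\Lambda\to\infty$ and $\Lambda=L^{o(1)}$, then every such $q$ is realized at scale $\Lambda$.*

For example, the skill can jump to $\delta$ at $P_c/\delta$ and then rise linearly to $1$ at $2P_c/\delta$. No encoding produces a first jump of that height earlier. By (b), the continuous curve $q(t)=\min\{1,(t-1)_+\}$ occurs at sample sizes of order $\log^3L\,\log\log L$.

**Theorem 3 (linear attention).** *For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for linear attention, all large $L$ and all $\chi\ge1$.*

*(a) For every encoding and either posterior, if $P\le c(L^{3/2}+L^2/\chi)$, then $\{R\le1-\varepsilon\}$ has posterior probability at most $e^{-cL^2}$.*

*(b) For the orthonormal encoding and the population posterior, if $P\ge C(L^{3/2}+L^2/\chi)$, then $\{R\ge\varepsilon\}$ has posterior probability at most $e^{-L^2}$.*

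The scale $L^{3/2}$ predicted in [1] is thus correct and optimal when $\chi\gtrsim\sqrt L$. It is unattainable when $\chi=o(\sqrt L)$.

Theorems 1 and 2 are proved in Appendix C, and Theorem 3 in Appendix D.

## 4 Discussion

With orthonormal encodings, the predicted sample sizes of the two activations differ by about $\sqrt L$. With optimal encodings, one is polylogarithmic and the other remains polynomial. Softmax can sharpen a score matrix of logarithmic rank into a near-permutation, whereas linear attention must reproduce a constant fraction of the permutation's spectrum.

**Implications for predicting emergence.** The activation alone does not determine the order of the copy transition. Abruptness is instead forced by efficiency: by (2), a monotone learning curve that starts at $(1+\varepsilon)P_c$ must jump at once to skill at least $1/(1+\varepsilon)$. A designer who wants a small first jump can have one, and Theorem 2 gives the exact delay required.

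**Limitations and Outlook.** The results concern equilibrium posteriors and say nothing about mixing or training times. They are asymptotic, and we report no experiments. The constant $\kappa$ relies on unit-norm absolute encodings, fused query–key weights and the stated prior scaling. Rotary encodings, growing prior variances and deeper networks are not covered. Our gradual encodings treat blocks of positions differently. Which curves are possible with exactly translation-invariant kernels remains open.

# Appendix

We use three standard Gaussian facts [15, 16].

**(G1)** A standard Gaussian vector lies at distance at least $y$ from a given set of measure at least $1/2$ with probability at most $e^{-y^2/2}$. The same bound holds for a $1$-Lipschitz function exceeding its mean by $y$.

**(G2)** If $\mathcal U=-\mathcal U$, then $\Pi(\theta+\mathcal U)\ge e^{-\mathcal E(\theta)}\Pi(\mathcal U)$, where
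$$\mathcal E(\theta)=\frac\chi2\sum_k\Big(\frac{\|W_k\|_F^2}{g_W}+\frac{\|O_k\|_F^2}{g_O}\Big).$$

**(G3)** Since $\chi\ge1$, any $D$ given coordinates of $\theta$ have total norm at most $\delta\le1$ with probability at least $e^{-O(D\log(2D/\delta))}$.

## A The Optimal Norm

### A.1 Proof of Lemma 1

Rotate the two families separately so that $W=\operatorname{diag}(D_l)$ with $D_l\ge0$. Let $Z$ be uniform on the $M$ points $W^{1/2}(v_i+w_i)/2$, translated to have mean zero, and let $Z'$ be an independent copy. Since $\alpha\beta\le(\alpha+\beta)^2/4$, the left side of the lemma is at least
$$K=\mathbb Ee^{-\|Z-Z'\|^2/2}.$$
The coordinate variances of $Z$ are $s_l=D_l\sigma_l^2$, where $\sum_l\sigma_l^2\le\gamma^2$.

Put $F(y)=\mathbb Ee^{-\|y-Z\|^2}$. Completing the square gives $K=(2/\pi)^{d/2}\int F^2$. Choose $\rho_l\in[0,1)$ with $s_l=\rho_l/(1-\rho_l^2)$, and set
$$U_l=\tfrac12(1+\rho_l)Z_l+\tfrac12\sqrt{1+\rho_l}\,G_l,$$
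with independent standard Gaussians $G_l$. Let $g(y)$ and $g(y\mid z)$ be the density and conditional density of $U$, and let $\mathsf h$ denote differential entropy. Jensen's inequality gives
$$\log\int F^2=\log\mathbb E\frac{F(U)^2}{g(U)}\ge2\,\mathbb E\log\frac{F(U)}{g(U)}-\mathsf h(U).$$
By Bayes' rule, $F(y)/g(y)=\mathbb E\big[e^{-\|y-Z\|^2}/g(y\mid Z)\,\big|\,U=y\big]$. A second use of Jensen yields
$$\log K\ge\tfrac d2\log\tfrac2\pi-2\,\mathbb E\|U-Z\|^2+2\,\mathsf h(U\mid Z)-\mathsf h(U).\tag{3}$$

Direct calculation gives
$$\mathbb E(U_l-Z_l)^2=\frac{1+3\rho_l}{4(1+\rho_l)},\qquad \operatorname{Var}(U_l\mid Z)=\frac{1+\rho_l}4,\qquad\operatorname{Var}U_l=\frac{1+\rho_l}{4(1-\rho_l)}.$$
Insert these in (3), together with $\mathsf h(U)\le\frac12\sum_l\log(2\pi e\operatorname{Var}U_l)$. By (1), coordinate $l$ contributes
$$\tfrac12+\tfrac12\log(1-\rho_l^2)-\frac{1+3\rho_l}{2(1+\rho_l)}=-\psi(s_l).$$
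The definition of $\kappa$ and Hölder's inequality finish the proof:
$$-\log K\le\kappa^{-1/3}\sum_l(D_l\sigma_l^2)^{2/3}\le\kappa^{-1/3}\Big(\sum_lD_l^2\Big)^{1/3}\gamma^{4/3}.\qquad\square$$

### A.2 Proof of Lemma 2

Fix $\varepsilon>0$, let $r=\lceil(1+\varepsilon)\log L/\psi_*\rceil$, and take the $\zeta_a$ to be independent standard Gaussians. Before normalization, $z_a^\top Tz_b$ equals
$$\sum_{i=1}^{r-1}\zeta_{a+i}\zeta_{b+i+1}.\tag{4}$$
Fix $a$ and consider three kinds of $b$.

*The predecessor.* By the law of large numbers, $z_a^\top Tz_{a-1}\to1$ in probability.

*Other overlapping windows.* There are at most $2r$ of these. For each, (4) is a centered Gaussian quadratic form of variance $r-1$, so its fourth moment is $O(r^2)$. It exceeds $r/4$ with probability $O(r^{-2})$. Each window has squared norm at least $r/2$ except with probability $e^{-cr}$. With probability tending to one, all these $b$ therefore satisfy $z_a^\top Tz_b\le1/2$.

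*Disjoint windows.* Here $z_b$ is uniform on the sphere and independent of $z_a$, and $\|T^\top z_a\|\le1$. A coordinate of $z_b$ has density proportional to $(1-\rho^2)^{(r-3)/2}$. Laplace's method gives
$$\mathbb Ee^{\mu_*z_a^\top Tz_b}\le e^{r(s_*-\psi_*)+o(r)}.$$
By Markov's inequality, these terms sum to at most $e^{\mu_*}L^{-\varepsilon/2}$ with probability tending to one.

Hence the sum in the lemma, at $\mu=\mu_*$, tends to zero in probability. Its law does not depend on $a$, so some realization makes it $o(1)$ for all but $o(L)$ positions. When the sum is below one, all its exponents are negative, so it decreases with $\mu$. Finally let $\varepsilon\to0$ slowly, and note that $\|\mu_*T\|_F^2=s_*^2r^2(r-1)$. $\square$

## B The Order Parameter

### B.1 Proof of Lemma 3

There are $HLV$ possible vectors $O_kh_b$, and their coordinates have variance $2g_O/\chi$. A union bound gives
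$$\Pi(\Theta_0^c)\le2HLV^2e^{-\chi B^2/(4g_OV)}\le e^{-cN\log L}.$$

Fix $\theta\in\Theta_0$, and let $\mathbb E_b$ denote averaging over $x_b$. For $b\ne a$, masking position $b$ in row $a$ makes the output independent of $x_b$, and changes it by at most $2B\sum_kA^k_{ab}$. Therefore
$$\mathbb E\|f_a-\mathbb E_bf_a\|\le4B\sum_k\mathbb EA^k_{ab}.\tag{5}$$

Let $X_a=\langle\mathbb E_{a-1}f_a,\xi_{a-1}\rangle$. Then $|X_a|\le HB$ and $\mathbb E_{a-1}X_a=0$. For $c\notin\{a,a+1\}$, (5) gives
$$|\mathbb EX_aX_c|=\big|\mathbb E[(X_a-\mathbb E_{c-1}X_a)X_c]\big|\le4HB^2\sum_k\mathbb EA^k_{a,c-1}.$$
Attention rows sum to one, so $\sum_c|\mathbb EX_aX_c|\le6H^2B^2$.

For $a\notin S$, (5) also gives $\mathbb E|\langle f_a,\xi_{a-1}\rangle-X_a|\le4HB\eta$. Consequently
$$\mathbb E\Big|\frac1L\sum_{a\notin S}\langle f_a,\xi_{a-1}\rangle\Big|\le4HB\eta+\frac{3HB}{\sqrt L}\to0.$$
Since $\langle u,\xi_{a-1}\rangle=0$, we have $\|f_a-x_{a-1}\|^2\ge R_0-2\langle f_a,\xi_{a-1}\rangle$. Summing over $a\notin S$ proves the claim. $\square$

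### B.2 Proof of Lemma 4

Suppose $|S\cap I|\ge\varepsilon L$. By pigeonholing, there are a head $k$, a token $e$ and a set $S_1$ of at least $(\varepsilon L-1)/(HV)$ positions $a$ such that $a,a-1\in I$ and
$$\mathbb E[A^k_{a,a-1}\mid x_a=e]\ge\eta .$$

*Removing the token dependence.* Put $r_{ab}=(e,p_a)^\top W_k(0,p_b-p_{a-1})$. If $x_a=e$ and $x_b=x_{a-1}$, then $s^k_{ab}-s^k_{a,a-1}=r_{ab}$. So when $x_a=e$,
$$A^k_{a,a-1}\le\frac1{1+U},\qquad U=\sum_{b\ne a,a-1}\min(1,e^{r_{ab}})\,\mathbf 1\{x_b=x_{a-1}\}.$$
Given $x_a$ and $x_{a-1}$, this is a sum of independent variables in $[0,1]$. Its mean $\nu$ does not depend on the conditioning, and its variance is at most $\nu$. Chebyshev's inequality gives
$$\eta\le\Pr(U\le\nu/2)+2/\nu\le6/\nu.$$
Thus, for $a\in S_1$,
$$\sum_b\min(1,e^{r_{ab}})\le K:=6V/\eta+2=L^{o(1)}.\tag{6}$$

*Symmetrizing.* Join $a,c\in S_1$ if $r_{a,c-1}>0$ or $r_{c,a-1}>0$. By (6), this graph has average degree at most $2K$. Turán's theorem gives an independent set $S_2$ of size $M\ge|S_1|/(2K+1)=L^{1-o(1)}$. On $S_2$ the truncation in (6) is inactive, so $\sum_{a,c\in S_2}e^{r_{a,c-1}}\le KM$. Also,
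$$r_{a,c-1}+r_{c,a-1}=-(p_a-p_c)^\top W_k^{pp}(p_{a-1}-p_{c-1}).$$
The arithmetic–geometric mean inequality now gives
$$\frac1{M^2}\sum_{a,c\in S_2}e^{-\frac12(p_a-p_c)^\top W_k^{pp}(p_{a-1}-p_{c-1})}\le\frac KM=L^{-1+o(1)}.\tag{7}$$

*Passing to probability.* A norm bound alone is insufficient, since a prior sample has large norm when $d$ is large. Let $\tau=3\sqrt{g_W\log L}$ and
$$\mathcal T=\{W_0:|p_a^\top W_0p_b|\le\tau\text{ for all }a,b\}.$$
By a union bound, $\Pi(W_k^{pp}\in\mathcal T)\ge1/2$ for large $L$. Subtracting any $W_0\in\mathcal T$ from $W_k^{pp}$ multiplies the left side of (7) by at most $e^{2\tau}=L^{o(1)}$. Lemma 1 then yields
$$\operatorname{dist}_F(W_k^{pp},\mathcal T)^2\ge(1-o(1))\,\kappa\gamma^{-4}\log^3L .$$
Apply (G1) and sum over the $H$ heads. The $o(1)$ term does not depend on $\gamma$, so the last assertion follows by letting $\gamma\to0$. $\square$

## C The Softmax Posterior

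### C.1 Treating Both Likelihoods

Throughout, $n=O(N)$, and $\mathcal Z$ is the normalizing constant of the posterior. Put $\widetilde R=R$ in the population case and $\widetilde R=-\lambda^{-1}\log\mathbb E_xe^{-\lambda\ell}$ in the empirical case. In both cases, the expected unnormalized posterior mass of a deterministic set $F$ is
$$\mathcal M(F)=\int_Fe^{-n\widetilde R}\,d\Pi .$$
Call $F$ *negligible* if its posterior mass tends to zero in probability. By Markov's inequality, $F$ is negligible if there are constants $z$ and $c>0$ such that $\mathcal M(F)\le e^{-(z+c)N}$, while $\mathcal Z\ge e^{-(z+o(1))N}$ with probability tending to one.

**Lemma 5.** *For every encoding and every dataset, $\mathcal Z\ge e^{-n-o(N)}$. In particular, $\Theta_0^c$ is negligible.*

*Proof.* Let $j=\lceil\log L\rceil$. Let $E$ be the direct sum of the token space and the span of the top $\min(j,d)$ eigenvectors of $\sum_bp_bp_b^\top$. The remaining eigenvalues are at most $L/j$.

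Define $O_1^*(y,p)=(\mathbf 1^\top y)u$, and $O_k^*=0$ for $k>1$. Condition the prior on $\|(O_k-O_k^*)|_E\|_F\le1/\log L$ for all $k$. By (G2) and (G3), this event has probability at least $e^{-O(\chi+j\log j)}=e^{-o(N)}$. The conditioning leaves the laws of $W_k$ and $O_k|_{E^\perp}$ unchanged.

Fix $x$. The component of $\sum_bA^k_{ab}h_b$ in $E^\perp$ has squared norm at most $(L/j)\sum_b(A^k_{ab})^2$. By Jensen's inequality,
$$L\sum_b(A^k_{ab})^2\le\frac1{L^2}\sum_{b,c}e^{2(s^k_{ab}-s^k_{ac})}.$$
The right side has expectation $O(1)$, because the scores are centered Gaussians of bounded variance. Under the conditioned prior, it follows that $\mathbb E\|f_a-u\|^2=O(1/\log L)$. Hence $\mathbb E\ell\le1+o(1)$ uniformly in $x$. Jensen's inequality for the conditioned prior gives the bound on $\mathcal Z$, and Lemma 3 gives the last claim. $\square$

**Lemma 6.** *Uniformly on $\Theta_0$, $\widetilde R\ge1-m-o(1)$. Moreover, for each $\delta>0$, all sufficiently small $\varepsilon>0$ have the following property for large $L$. If $Q\in[0,1]$ and $\theta\in\Theta_0$ satisfy $m\le Q+\varepsilon$ and $\widetilde R\le1-Q+\varepsilon$, then $\Pr_x(|1-\ell-Q|>\delta)\le\delta$.*

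*Proof.* Under the hypotheses of the second claim, Lemma 3 gives $\mathbb E(1-Q-\ell)_+\le\varepsilon+o(1)$, which controls the lower tail of $\ell$. In the population case, it follows that $\mathbb E(\ell-1+Q)_+\le2\varepsilon+o(1)$, and the first claim is immediate from Lemma 3.

In the empirical case $\lambda$ is fixed. For $y\in[0,1]$ and $\ell\ge0$,
$$e^{-\lambda\ell}\le e^{-\lambda y}+\lambda(y-\ell)_+-e^{-\lambda}(1-e^{-\lambda\delta})\mathbf 1\{\ell>y+\delta\}.$$
Taking expectations with $y=1-m$ gives the first claim. Taking $y=1-Q$ gives $\Pr_x(\ell>y+\delta)=O_\delta(\varepsilon)+o(1)$. $\square$

From now on, all sets of parameters are intersected with $\Theta_0$.

### C.2 Proof of Theorem 1

Take $\Lambda=1$. Lemma 4, with $I=\mathbb Z_L$ and $\gamma=1$, gives
$$\Pi(m\ge\varepsilon)\le e^{-(1-o(1))N}.\tag{8}$$

(a) If $\limsup n/N<1$, then $\{m\ge\varepsilon\}$ is negligible by (8) and Lemma 5. As $\varepsilon$ is arbitrary, Lemma 3 gives the first statement. If $n/N\to t>0$, then $\{\widetilde R\ge1+\varepsilon\}$ is also negligible. Apply Lemma 6 with $Q=0$.

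(b) Let $\theta^*$ have $W_1^{pp}=\mu_*T$, $O_1=(I_V,0)$ and all other entries zero. Then $\mathcal E(\theta^*)=(1+o(1))N$. There are $O(\log^2L)$ parameters. By (G2) and (G3), the ball of radius $1/\log L$ around $\theta^*$ has prior mass at least $e^{-(1+o(1))N}$.

Within this ball, every score and every output changes by $O(1/\log L)$. Lemma 2 thus gives $\ell=o(1)$ on the ball, uniformly in $x$. So $\mathcal Z\ge e^{-(1+o(1))N}$.

By Lemma 6 and (8),
$$\mathcal M(m<\varepsilon)\le e^{-(t(1-\varepsilon)-o(1))N},\qquad \mathcal M(m\ge\varepsilon,\ \widetilde R\ge\varepsilon)\le e^{-(1+t\varepsilon-o(1))N}.$$
For $t>1$ and small $\varepsilon$, both sets are negligible. Apply Lemma 6 with $Q=1$. $\square$

### C.3 Proof of Theorem 2

**Necessity of (2).** Let $\Lambda=1$, and let $t$ be a continuity point with $Q=q(t)>0$. With probability tending to one, the sampled $\theta$ lies in $\Theta_0$ and has $\ell=1-Q+o(1)$ outside a set of inputs of probability $o(1)$. For such $\theta$, Lemma 3 gives $m\ge Q/2$, and $\ell\ge0$ gives $\widetilde R\ge1-Q-o(1)$.

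Hence $F=\{m\ge Q/2,\ \widetilde R\ge1-Q-\varepsilon\}$ is not negligible. But (8) and Lemma 5 give
$$\mathcal M(F)\le e^{-(1+t(1-Q-\varepsilon)-o(1))N},\qquad\mathcal Z\ge e^{-(t+o(1))N}.$$
This forces $t(Q+\varepsilon)\ge1$ for every $\varepsilon>0$. Right-continuity extends (2) to all $t$.

**Construction for step functions.** Suppose that $q$ jumps at $0<t_1<\dots<t_G$ through the levels $0=Q_0<Q_1<\dots<Q_G<1$. If $\Lambda=1$, assume also that $t_1Q_1>1$. Put $J_0=\gamma_0=0$ and, for $1\le j\le G$,
$$J_j=\sum_{i\le j}t_i(Q_i-Q_{i-1}),\qquad\gamma_j=(\Lambda J_j)^{-1/4}.$$
For large $L$, all $\gamma_j$ are bounded away from $1$.

Partition $\mathbb Z_L$ into intervals $I_1,\dots,I_G$ of lengths $(Q_g-Q_{g-1})L+O(1)$, and a remaining interval $I_0$. With orthonormal vectors $e_0,\dots,e_G$, set
$$p_a=\Big(\gamma_gz_a,\ \sqrt{1-\gamma_g^2}\,e_g\Big)\qquad(a\in I_g).$$
Suppose $n/N\to t\in(0,\infty)$, and put $\Phi_j=J_j+t(1-Q_j)$. Since
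$$\Phi_j-\Phi_{j-1}=(t_j-t)(Q_j-Q_{j-1}),$$
every minimizer $j$ of $\Phi_j$ has $Q_j\in\{q(t-),q(t)\}$.

*Lower bound on $\mathcal Z$.* Fix $j$. Let $\varphi(g)=g$ for $1\le g\le j$, and $\varphi(g)=0$ otherwise. Define $\theta_j$ by $O_1=(I_V,0)$ and
$$W_1^{pp}=\frac{\mu_*}{\gamma_j^2}\,T\ \oplus\ (\log L)^{5/4}\sum_{g=0}^Ge_ge_{\varphi(g)}^\top,$$
with all other entries zero. For $j=0$, take the first block to be zero. Then $\mathcal E(\theta_j)=(J_j+o(1))N$.

The first block contributes $O(\log L)$ to each score. The second block therefore sends all but $o(1)$ of the attention from $I_g$ into $I_{\varphi(g)}$.

For $1\le g\le j$, the multiplier of $z_a^\top Tz_b$ inside $I_g$ is $\mu_*\gamma_g^2/\gamma_j^2\ge\mu_*$. By Lemma 2, all but $o(L)$ of these rows copy with error $o(1)$. The other rows output, up to $o(1)$, the average token in $I_0$, which tends to $u$ in mean square.

As in C.2, the ball of radius $1/\log L$ around $\theta_j$ has mass at least $e^{-(J_j+o(1))N}$. The supremum of $|\ell-(1-Q_j)|$ over this ball has expectation $o(1)$. Using Markov's inequality in the empirical case, we get, with probability tending to one,
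$$\mathcal Z\ge\exp\big[-(\min_j\Phi_j+o(1))N\big].$$

*Upper bounds.* Let $F_0=\{m\le\varepsilon\}$ and $F_j=\{Q_{j-1}+\varepsilon<m\le Q_j+\varepsilon\}$. The remaining event $m>Q_G+\varepsilon$ has probability zero for large $L$, by Lemma 4 applied to $I_0$.

On $F_j$ with $j\ge1$, the set $S$ contains at least $\varepsilon L/(2G+2)$ points of one of $I_j,\dots,I_G,I_0$. Since $n_c/\gamma_g^4=J_gN$ for $g\ge1$, Lemma 4 gives $\Pi(F_j)\le e^{-(J_j-o(1))N}$. This bound is trivial for $j=0$. With Lemma 6,
$$\mathcal M(F_j)\le e^{-(\Phi_j-t\varepsilon-o(1))N},\qquad \mathcal M\big(F_j\cap\{\widetilde R\ge1-Q_j+\varepsilon\}\big)\le e^{-(\Phi_j+t\varepsilon-o(1))N}.$$
For small $\varepsilon$, the posterior therefore concentrates on the sets $F_j\cap\{\widetilde R<1-Q_j+\varepsilon\}$ with $j$ a minimizer. By Lemma 6, the distance from $Y_L$ to $\{q(t-),q(t)\}$ tends to zero in probability.

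This holds along every sequence with $n/N\to t$. Set $q(0)=0$. By compactness, for each $\delta\in(0,1)$ and uniformly in $t\in[\delta,1/\delta]$,
$$\Pr\big(q(t-\delta)-\delta\le Y_L(t\Lambda P_c)\le q(t+\delta)+\delta\big)\to1.\tag{9}$$

**General curves.** Again set $q(0)=0$. For $i\ge2$, define
$$q_i(t)=\Big(1-\frac1{2i}\Big)\,q\Big(\min\Big\{i,\frac{\lfloor(i-1)t\rfloor}i\Big\}\Big).$$
This is a nondecreasing step function with finitely many steps. It vanishes near zero and stays below one. If $q$ satisfies (2) and $q_i(t)>0$, then
$$tq_i(t)\ge\frac{1-1/(2i)}{1-1/i}>1.$$
So the construction applies to $q_i$ in both cases of the theorem. Let $i=i(L)\to\infty$ slowly enough that the probability in (9), for $q_i$ and $\delta=1/i$, is at least $1-1/i$. At every continuity point of $q$, we have $q_i(t\pm1/i)\to q(t)$. The resulting encodings realize $q$. $\square$

## D Linear Attention

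### D.1 Proof of Theorem 3(a)

It suffices to prove
$$\Pi(R\le1-\varepsilon)\le e^{-c(L^2+\chi L^{3/2})}.\tag{10}$$
Indeed, $\mathbb E_\Pi\ell(\theta,x)=O(1)$ for every $x$, so Jensen's inequality gives $\mathcal Z\ge e^{-O(n)}=e^{-O(\chi P)}$. The likelihood is at most one, and the claim follows.

**Reduction to a Gaussian matrix.** For $b\ne a$, let $C_{ab}=\mathbb E_x\langle f_a,\xi_b\rangle/R_0$. The random vectors $\xi_b/\sqrt{R_0}$ are orthonormal in $L^2$, so Bessel's inequality gives
$$R\ge\frac1L\sum_a\sum_{b\ne a}(C_{ab}-\delta_{b,a-1})^2.\tag{11}$$

Let $w_k=\mathbb E_x\langle O_kh_b,\xi_b\rangle/R_0$. This does not depend on $b$, and under the prior it is a centered Gaussian of variance $g_O/(\chi(V-1))$. Only the term of $f_a$ with index $b$ contributes to $C_{ab}$. Averaged over $x_a$, its score is
$$p_a^\top W_k^{pp}p_b+(u,0)^\top W_k(0,p_b)+(u,p_a)^\top W_k(x_b,0).$$
The second summand contributes a matrix of rank at most one. The third contributes a matrix of rank at most $V$, with one rank-one term for each value of $x_b$. Thus, off the diagonal,
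$$C_{ab}=\tau\,p_a^\top\Gamma p_b+E_{ab},\qquad\tau=\frac{\|w\|}L\sqrt{\frac{g_W}\chi},\qquad\operatorname{rank}E\le D:=H(V+1).$$
Here $\Gamma$, the normalization of $\sum_kw_kW_k^{pp}$, is a standard Gaussian matrix independent of $w$.

Partition $\mathbb Z_L$ into three sets $I$, each disjoint from $I-1$, and put $\delta=\varepsilon/3$. If $R\le1-\varepsilon$, then by (11) one of the matrices $C'=(C_{a,c-1})_{a,c\in I}$ satisfies $2\operatorname{tr}C'-\|C'\|_F^2\ge\delta L$. This implies
$$|I|\ge\delta L,\qquad\operatorname{tr}C'\ge\delta L/2,\qquad\|C'\|_F\le2\sqrt L.\tag{12}$$
It remains to bound the probability of (12) for a fixed $I$.

Pad the encodings with zeros so that $d\ge L$. Let $(\alpha_i)$ and $(\beta_i)$ be the decreasing singular values of the matrices with rows $(p_a)_{a\in I}$ and $(p_{a-1})_{a\in I}$. In their singular bases, $C'$ becomes
$$F=(\tau\alpha_i\beta_l\Gamma_{il})_{i,l}+E',\qquad\operatorname{rank}E'\le D,$$
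where $\Gamma$ again denotes a standard Gaussian matrix. Also $\operatorname{tr}C'=\langle F,\Omega\rangle$ for a deterministic orthogonal matrix $\Omega$.

Let $j=\lfloor\delta^2L/128\rfloor$ and $\nu=\tau\alpha_j\beta_j$. Since the encodings have unit norm, $\nu\le\tau L/j$.

**The trailing block must align with the target.** Let $F'$ be $F$ with its first $j$ rows and columns set to zero. The difference $F-F'$ has rank at most $2j$ and Frobenius norm at most $2\sqrt L$. Its nuclear norm is therefore at most $\delta L/4$, and so $\langle F',\Omega\rangle\ge\delta L/4$.

Up to a matrix of rank at most $D$, $F'$ equals $\nu\Gamma'$, where $\Gamma'$ is obtained by multiplying the entries of $\Gamma$ by deterministic numbers in $[0,1]$. Hence
$$\delta L/4\le\nu\langle\Gamma',\Omega\rangle+\sqrt D\,\big(2\sqrt L+\nu\|\Gamma'\|_F\big).$$
For large $L$ this gives
$$\nu X\ge\delta L/5,\qquad X:=\langle\Gamma',\Omega\rangle+\sqrt D\,\|\Gamma'\|_F.\tag{13}$$
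In particular $\nu>0$. The variable $X$ is $2\sqrt L$-Lipschitz in $\Gamma$ and has mean at most $\sqrt D\,L$. By (G1),
$$\Pr(X\ge y)\le e^{-y^2/(32L)}\qquad(y\ge2\sqrt D\,L).\tag{14}$$

**The exponent $\chi L^{3/2}$.** Combining (13) with $\nu\le\tau L/j$ gives $\|w\|X\ge c\sqrt\chi\,L^2$. So either $\|w\|\ge L^{3/4}$ or $X\ge c\sqrt\chi\,L^{5/4}$. By the Gaussian tail bound and (14), each has probability at most $e^{-c'\chi L^{3/2}}$.

**The exponent $L^2$.** Rescale the rows and columns of the leading $j\times j$ block of $F$. By (12), the leading block $\Gamma_0$ of $\Gamma$ is within Frobenius distance $2\sqrt L/\nu$ of the matrices of rank at most $D$. This distance is $1$-Lipschitz in $\Gamma_0$, and its mean is at least
$$\mathbb E\|\Gamma_0\|_F-\sqrt D\,\mathbb E\|\Gamma_0\|_{\rm op}\ge j-O(\sqrt j).$$
By (G1), it exceeds $j/2$ except with probability $e^{-cL^2}$. When it does, $\nu\le4\sqrt L/j$, and (13) forces $X\ge cL^{3/2}$. By (14), this has probability at most $e^{-c'L^2}$.

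Taking the stronger of the two bounds and summing over the three sets $I$ proves (10). $\square$

### D.2 Proof of Theorem 3(b)

Let the $p_a$ be the standard basis of $\mathbb R^L$. For a large constant $K$, put $\mu=K\max\{L^{1/4},\sqrt{L/\chi}\}$. Let $\theta^*$ have $(W_1^{pp})_{a,a-1}=\mu$, $O_1=(L/\mu)(I_V,0)$ and all other entries zero. This network copies exactly, and $\mathcal E(\theta^*)=O(L^2+\chi L^{3/2})$.

Let $\mathcal U$ consist of the perturbations whose position–position blocks $\Delta_k$ satisfy
$$\|\Delta_k\|_F^2+\|\Delta_k\mathbf 1\|^2\le4g_WL^2/\chi,$$
and whose other $O(L)$ entries have total norm at most $L^{-3}$. This set is symmetric. Markov's inequality and (G3) give $\Pi(\mathcal U)\ge e^{-O(L\log L)}$.

On $\theta^*+\mathcal U$ we have $f_a-x_{a-1}=\mu^{-1}\sum_b(\Delta_1)_{ab}x_b+O(1/L)$. So, for $K$ and $L$ large,
$$R\le\frac{4g_WL}{R_0\chi\mu^2}+o(1)\le\frac{4g_W}{R_0K^2}+o(1)\le\frac\varepsilon2 .$$
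By (G2), the posterior probability of $\{R\ge\varepsilon\}$ is at most $\exp[-n\varepsilon/2+O(L^2+\chi L^{3/2})]$. This is at most $e^{-L^2}$ once $C$ is large enough. $\square$
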